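# The Rate-Distortion-Perception Trade-off: When Encoder Private Randomness Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamdi, Wagner and Gündüz showed that, below the source entropy, encoder private randomness does not improve the first-order trade-off between rate and distortion under near-perfect realism. We establish two limits on strengthening this result. We use finite memoryless sources, the excess-distortion probability, and their fixed-length codes, whose common and decoder seeds are uniform on finite sets.

First, let the excess-distortion probability and the realism error decay with exponent $E$. For every source $p$ and $0<E\le D(\mathrm{uniform}\|p)$, we find exactly how much extra decoder randomness replaces the encoder's, in the worst case over distortion measures. It is positive above an explicit rate that is smaller than the entropy. A sufficiently biased binary source with Hamming distortion attains the worst case at rate zero.

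Second, we find the second-order rates under perfect realism. We assume a symmetric distortion measure with zero diagonal, positive dispersion $V$, and a finite common randomness rate above $\log|\mathcal X|$. At excess-distortion probability $\varepsilon$, the coefficient is $\sqrt V\,\Phi^{-1}((1-\varepsilon)/2)$ with encoder private randomness. Without it, the coefficient is $\sqrt V\,\Phi^{-1}(1-\varepsilon)$ for almost every source. This gap disappears under near-perfect realism.

## I. Introduction

A conventional fixed-length lossy compressor gains nothing from randomization. This holds at every blocklength, and hence for the rate-distortion function, the error exponent [1] and the dispersion [2], [3]. Matters change under a *realism* constraint, which asks that the reconstruction $Y^n$ be distributed like the source $X^n\sim p^n$ [4], [5]. The resulting rate-distortion-perception (RDP) trade-off depends on the rate of common randomness [6], [7]. See [8], [9] for recent surveys.

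Hamdi, Wagner and Gündüz [10] characterized this trade-off when decoder private randomness is also limited. Their criteria are expected distortion and *near-perfect realism*, meaning that the total variation distance (TVD) between $P_{Y^n}$ and $p^n$ vanishes. They found that encoder private randomness can be discarded whenever the rate $R$ is below $H(p)$, and they raised the question of its role at finite blocklength. In [11], they observed that their derandomization has exponentially small error, with a small unspecified exponent.

For squared error, with no common randomness and unlimited decoder randomness, a deterministic encoder is optimal [12]. The advantage of stochastic encoders shown in [13] comes from randomness shared with the decoder.

We show that randomness known only to the encoder can help below the entropy, in both classical refinements of the first-order theory.

*Error exponents.* Let the excess-distortion probability and the TVD decay as $2^{-nE}$, and define
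$$
H^+(E)=\max_{Q:\,D(Q\|p)\le E}H(Q),\qquad H^-(E)=\min_{Q:\,D(Q\|p)\le E}\{H(Q)+D(Q\|p)\}-E. \tag{1}
$$
For $0<E\le D(\mathrm{uniform}\|p)$, the extra decoder randomness needed to make the encoder deterministic is exactly
$$
\big[\min\{R,H^+(E)\}-H^-(E)\big]^+
$$
bits per symbol, in the worst case over distortion measures (Theorem 6). The condition $R<H(p)$ of [10] thus becomes $R\le H^-(E)$, and this cannot be relaxed. For biased binary sources with Hamming distortion, the cost can be arbitrarily large throughout the range $R\le H(p)$ (Theorem 7).

*Second-order rates.* We consider symmetric distortion measures with zero diagonal, positive dispersion, and ample but finite common randomness (Theorem 9). The conclusion of [10] then extends to second order under near-perfect realism. Under perfect realism it fails for almost every source, and encoder private randomness saves $\Theta(\sqrt n)$ bits. With that randomness, the second-order term is negative for every $\varepsilon\in(0,1)$. We know of no earlier second-order characterization of the RDP trade-off for discrete memoryless sources under these realism constraints.

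Our codes are built on couplings between the types of $X^n$ and $Y^n$. Yu [14] used such couplings to minimize the excess-cost probability in optimal transport, where rate and randomness are unconstrained. The coupling behind Theorem 9 is that of Makarov [15] and Rüschendorf [16], and its converse begins as in [3]. We also use vertex rounding in the style of [17], the dyadic splitting of type classes from [18], and the alias method [19].

Section II formulates the problem and Section III states a rounding lemma. Section IV contains the main results. Theorem 6 is proved in Section V, and the remaining proofs are in the appendices.

## II. Problem formulation

### A. Notation

The alphabet $\mathcal X$ is finite, the source $p$ has full support, and $u$ is uniform on $\mathcal X$. Logarithms are in base 2. We write $h$ for the binary entropy, $\Phi$ for the standard normal distribution function, $[K]=\{1,\dots,K\}$, and $\|P-Q\|_{TV}=\max_B|P(B)-Q(B)|$. Put
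$$
D(Q)=D(Q\|p),\qquad \imath(x)=\log\frac1{p(x)},\qquad \imath(Q)=\mathbb E_Q[\imath]=H(Q)+D(Q).
$$

Let $T_Q$ be the set of strings of length $n$ and type $Q$. Each has probability $2^{-n\imath(Q)}$. There are at most $N_n=(n+1)^{|\mathcal X|}$ types, and [20]
$$
N_n^{-1}2^{nH(Q)}\le |T_Q|\le 2^{nH(Q)},\qquad N_n^{-1}2^{-nD(Q)}\le p^n(T_Q)\le 2^{-nD(Q)}. \tag{2}
$$
A *type coupling* is the law of a pair $(Q,Q')$ in which both components are distributed as the type of $X^n$.

### B. Definitions

As in [10], a distortion measure is any function $d:\mathcal X^2\to[0,\infty)$, extended by $d(x^n,y^n)=\frac1n\sum_t d(x_t,y_t)$.

**Definition 1.** An $(n,K,K_c,K_d)$ *code* has a common seed $J$ uniform on $[K_c]$, a decoder seed $L$ uniform on $[K_d]$, an encoder $P_{M|X^n,J}$ with $M\in[K]$, and a decoder $Y^n=G(M,J,L)$. The source, the two seeds and the encoder's private randomness are independent. The encoder is *deterministic* if $M$ is a function of $(X^n,J)$. The code has *perfect realism* if $P_{Y^n}=p^n$.

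These are the fixed-length codes of [10] with finite seed rates. Deterministic encoders are called non-privately randomized there.

**Definition 2.** The *error* of a code at level $\Delta$ is
$$
e=P\big(d(X^n,Y^n)>\Delta\big)+\|P_{Y^n}-p^n\|_{TV}.
$$
A tuple $(R,R_c,R_d,\Delta,E)\in\mathbb R_{\ge0}^5$ is *achievable* if some sequence of codes satisfies
$$
K\le2^{nR+o(n)},\quad K_c\le2^{nR_c+o(n)},\quad K_d\le2^{nR_d+o(n)},\quad e\le2^{-nE+o(n)}.
$$
It is *deterministically achievable* if the encoders can be taken deterministic.

Since $d$ is bounded, $e\to0$ implies the distortion and realism constraints of [10].

**Definition 3.** The *price of derandomization* $\tau(R,E)$ is the infimum of all $\tau\ge0$ with the following property. For all $d,R_c,R_d,\Delta$, if $(R,R_c,R_d,\Delta,E)$ is achievable, then $(R,R_c,R_d+\tau,\Delta,E)$ is deterministically achievable.

## III. A rounding lemma for randomized compressors

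The next result takes the place of the soft covering argument of [10]. It is proved in Appendix A.

**Proposition 4.** Fix an $(n,K,K_c,K_d)$ code, a level $\Delta$, an integer $S\ge1$ and $E>0$. There is an $(n,2K,K_c,SK_d)$ code with a deterministic encoder whose excess-distortion probability and TVD each exceed those of the given code by at most
$$
\Big(N_n+\frac{2K}{S}\,2^{-nH^-(E)}\Big)2^{-nE}. \tag{3}
$$

**Remark 5.** If decoder randomness is unconstrained, the same proof incurs no error. Encoder private randomness is then worth at most one bit of communication at any blocklength. The separations below therefore depend on the decoder seed being limited.

## IV. The trade-off beyond the first order

### A. Exponentially small errors

**Theorem 6.** For every source $p$, rate $R\ge0$ and exponent $E>0$,
$$
\tau(R,E)\le\big[\min\{R,H^+(E)\}-H^-(E)\big]^+. \tag{4}
$$
Equality holds if $E\le D(u)$. The examples proving equality use no common randomness.

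For $0<E\le D(u)$, encoder private randomness is therefore useless for all distortion measures if and only if $R\le H^-(E)$. We have $H^-(E)\le H(p)-E$, and $H^-(E)\to H(p)$ as $E\to0$. Thus the threshold of [10] is recovered in the limit. For a non-uniform source, it is too large at every such $E$.

The distortion measures used to prove equality do not vanish on the diagonal. The next result shows that the phenomenon also occurs for Hamming distortion.

### B. The binary source with Hamming distortion

**Theorem 7.** Let $p$ be Bernoulli$(\theta)$, let $d$ be the Hamming distortion, and put $\ell=\log\frac{1-\theta}{\theta}$. Assume that $\theta<\Delta<1/2$ and $\Delta\ell>h(\Delta)$. Let $E=D(\mathrm{Bernoulli}(\Delta))$.

1. The tuple $(0,0,h(\Delta),\Delta,E)$ is achievable. The tuple $(0,0,1,\Delta,E)$ is achievable with perfect realism.
2. If $(R,0,R_d,\Delta,E)$ is deterministically achievable, then
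$$
R_d\ge\Big(\Delta-\frac{\sqrt{R/2}}{1-2\Delta}\Big)\ell. \tag{5}
$$
3. If $\theta$ is transcendental and $(R,0,R_d,\Delta,E)$ is deterministically achievable with perfect realism, then $R\ge2\Delta^2(1-2\Delta)^2$, however large the finite rate $R_d$ is.

The proof is in Appendix B. Here $E=\Delta\ell-h(\Delta)+\log\frac1{1-\theta}$, so Theorem 6 gives $\tau(0,E)=\Delta\ell-h(\Delta)$. At $R=R_c=0$, the least decoder seed rate is therefore exactly $h(\Delta)$ with encoder private randomness and exactly $\Delta\ell$ without it.

For fixed $\Delta$, the bound (5) diverges as $\theta\to0$, uniformly over $R\le H(p)$. For instance, take $\Delta=1/4$ and $\theta=1/4097$. With a randomized encoder, rate zero and $0.82$ decoder seed bits per symbol suffice. With a deterministic encoder, more than $2$ seed bits per symbol are needed at every rate up to the entropy.

### C. Second-order rates

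In this subsection $d$ is symmetric, $d(x,x)=0$ for all $x$, and $0<\Delta<\mathbb E_{p\times p}[d]$. The first-order rate with ample common randomness is [6], [7]
$$
R(\Delta)=\min\{I_\pi(X;Y):\ \pi_X=\pi_Y=p,\ \mathbb E_\pi[d]\le\Delta\}.
$$
The minimizer $\pi$ is unique and has full support (Appendix C). Define the *dispersion*
$$
V=\operatorname{Var}\Big[\log\frac{\pi(X,X)}{p(X)^2}\Big],\qquad X\sim p.
$$

**Definition 8.** The source is *generic* if $|\mathcal X|-1$ of its probabilities are algebraically independent over $\mathbb Q$.

Lebesgue-almost every source is generic.

**Theorem 9.** Let $d$ and $\Delta$ be as above, and assume $V>0$. Fix $\varepsilon\in(0,1)$ and finite rates $R_c>\log|\mathcal X|$ and $R_d\ge0$. Consider $(n,K,\lfloor2^{nR_c}\rfloor,\lfloor2^{nR_d}\rfloor)$ codes with $P(d(X^n,Y^n)>\Delta)\le\varepsilon$.

1. Under perfect realism, the least $K$ satisfies
$$
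\log K=nR(\Delta)+\sqrt{nV}\,\Phi^{-1}\Big(\frac{1-\varepsilon}2\Big)+o(\sqrt n). \tag{6}
$$
2. If $p$ is generic, then under perfect realism the least $K$ with a deterministic encoder satisfies
$$
\log K=nR(\Delta)+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)+o(\sqrt n). \tag{7}
$$
3. Under near-perfect realism, (6) is optimal both with and without encoder private randomness. Deterministic encoders attain it with exponentially small TVD.

The converse is in Appendix C and the achievability in Appendix D. For a Bernoulli$(\theta)$ source with Hamming distortion,
$$
V=\theta(1-\theta)\log^2\frac{(\theta-\Delta/2)(1-\theta)^2}{(1-\theta-\Delta/2)\theta^2},
$$
which is positive whenever $\theta\ne1/2$ and $0<\Delta<2\theta(1-\theta)$.

The gap arises because the rate needed for a block depends equally on the type of the source string and the type of the reconstruction. A randomized encoder can pair an expensive type with a cheap one. For a generic source, perfect realism forces a deterministic encoder to keep the two types equal.

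**Remark 10.** The gains in Theorem 6 and in (5) need only $O(n)$ fair bits at the encoder. Indeed, its probabilities can be rounded to multiples of $2^{-\lceil\log K+nE\rceil}$ at a cost of $2^{-nE}$ in TVD. The gains in part 3 of Theorem 7 and in (7) depend on exact equality of distributions. They use encoder coins of irrational bias, which the model of [10] allows.

## V. Proof of Theorem 6

### A. Upper bound

Write $H^\pm=H^\pm(E)$, and let $(R,R_c,R_d,\Delta,E)$ be achievable. Apply Proposition 4 with $S=\lceil2K2^{-nH^-}\rceil$. Then (3) is at most $(N_n+1)2^{-nE}$, so $\tau(R,E)\le[R-H^-]^+$.

Alternatively, the encoder can simulate the whole code privately. It transmits $Y^n$ if the type $Q'$ of $Y^n$ has $D(Q')\le E$, and a fixed string otherwise. By (2), this takes $2^{nH^++o(n)}$ messages and changes the output with probability at most $N_n2^{-nE}+e$. Hence $(H^+,0,0,\Delta,E)$ is achievable.

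By the first paragraph, $(H^+,0,H^+-H^-,\Delta,E)$ is then deterministically achievable. This proves (4) for $R>H^+$ as well.

### B. Two lemmas

A randomized encoder can realize any type coupling.

**Lemma 11.** Fix a type coupling, a set $\mathcal Q$ of types and an integer $k\ge0$. There is an $(n,K,1,2^k)$ code with
$$
K\le1+\sum_{Q'\in\mathcal Q}\big(2^{-k}|T_{Q'}|+k\big),
$$
and a string $\tilde Y^n\sim p^n$, with the following properties. The types $(Q,Q')$ of $(X^n,\tilde Y^n)$ follow the coupling, and $Y^n=\tilde Y^n$ whenever $Q'\in\mathcal Q$.

*Proof.* Partition each $T_{Q'}$ into blocks of size $2^k$ and at most $k$ blocks whose sizes are smaller powers of two. The encoder draws $Q'$ given the type $Q$ of $X^n$. It then draws a block of $T_{Q'}$ with probability proportional to its size. Let $\tilde Y^n$ be uniform in that block, so that $\tilde Y^n\sim p^n$.

If $Q'\in\mathcal Q$, the encoder names the block, and the decoder samples $\tilde Y^n$ exactly from its $k$ fair bits. Otherwise the encoder sends a default message. ∎

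A deterministic encoder cannot turn a likely input into a much less likely output unless the seeds are long.

**Lemma 12.** Let $\mathcal B=\{y^n:P_{Y^n}(y^n)>2p^n(y^n)\}$. Then $P_{Y^n}(\mathcal B)\le2\|P_{Y^n}-p^n\|_{TV}$. If the encoder is deterministic, $P(x^n,y^n)>0$ and $y^n\notin\mathcal B$, then
$$
2K_cK_d\ge p^n(x^n)/p^n(y^n). \tag{8}
$$

*Proof.* The first claim follows from $P_{Y^n}(\mathcal B)-p^n(\mathcal B)\ge P_{Y^n}(\mathcal B)/2$. For the second, some pair of seeds maps $x^n$ to $y^n$. Hence $p^n(x^n)/(K_cK_d)\le P_{Y^n}(y^n)\le2p^n(y^n)$. ∎

### C. Lower bound

Assume $E\le D(u)$, and let $Q_1$ attain $H^+$. Then $D(Q_1)=E$. Otherwise $Q_1$ would be a local maximum of the entropy, hence equal to $u$, and we would have $D(u)<E$. Put $z_1=\imath(Q_1)=H^++E$.

Fix $\gamma\in(0,E)$. Let $Q_0$ minimize $\imath(Q)$ subject to $D(Q)\le E-\gamma$, and put $z_0=\imath(Q_0)$. Define
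$$
C=\frac{2\max_x\imath(x)}{\gamma},\qquad d(x,y)=\imath(x)+C\,\imath(y),\qquad \Delta=z_0+Cz_1.
$$
Strings of types $Q$ and $Q'$ are at distortion $\imath(Q)+C\imath(Q')$.

*Randomized encoders.* Round the entries of $Q_0$ down to multiples of $1/n$, and give the remaining mass to a most likely symbol. This yields types $Q_{0,n}\to Q_0$ with $\imath(Q_{0,n})\le z_0$.

By (2), for large $n$ the class $T_{Q_{0,n}}$ is more probable than all classes with $D(Q')>E-\gamma/2$ together. So there is a type coupling under which $D(Q')>E-\gamma/2$ implies $Q=Q_{0,n}$. Under this coupling the distortion is at most $\Delta$ whenever $D(Q')\le E$:

- If $D(Q')\le E-\gamma/2$, then $\imath(Q')\le z_1-\gamma/2$. The distortion is at most $Cz_1$, by the choice of $C$.
- If $E-\gamma/2<D(Q')\le E$, then $\imath(Q)\le z_0$ and $\imath(Q')\le z_1$.

Apply Lemma 11 with $\mathcal Q=\{Q':D(Q')\le E\}$ and $k=\lceil n[H^+-R]^+\rceil$. We obtain $K\le2^{nR+o(n)}$ and $e\le2N_n2^{-nE}$. Thus $(R,0,[H^+-R]^+,\Delta,E)$ is achievable.

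*Deterministic encoders.* Suppose that $(R,0,R_d,\Delta,E)$ is deterministically achievable. For $\eta\in(0,1)$, take types $Q_n\to(1-\eta)Q_1+\eta p$. The limit has divergence at most $(1-\eta)E$, so $e=o(p^n(T_{Q_n}))$. By Lemma 12, for large $n$,
$$
P\big(Y^n\in T_{Q_n}\setminus\mathcal B,\ d(X^n,Y^n)\le\Delta\big)\ge p^n(T_{Q_n})-3e>0.
$$

Choose a pair of positive probability in this event. The type $Q$ of its source string satisfies $\imath(Q)\le\Delta-C\imath(Q_n)$. By (8),
$$
\tfrac1n\log(2K_cK_d)\ge\imath(Q_n)-\imath(Q)\ge(1+C)\,\imath(Q_n)-\Delta.
$$
Letting $n\to\infty$ and then $\eta\to0$ gives $R_d\ge z_1-z_0$.

We conclude that $\tau(R,E)\ge z_1-z_0-[H^+-R]^+$. The function $s\mapsto\min_{D(Q)\le s}\imath(Q)$ is convex, hence continuous for $s>0$. So $z_0\to H^-+E$ as $\gamma\to0$, and the lower bound tends to $\min\{R,H^+\}-H^-$. ∎

## VI. Conclusion

For fixed-length codes with finite uniform seeds, the redundancy of encoder private randomness found in [10] has sharp limits. At an exponent $0<E\le D(u)$, it holds for all distortion measures precisely up to rate $H^-(E)$. In the setting of Theorem 9, it holds at second order under near-perfect realism, and fails for almost every source under perfect realism.

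We have not determined the price for $E>D(u)$, its worst case over zero-diagonal distortion measures at positive rates, or the second-order rates with little common randomness.

## References

[1] K. Marton, "Error exponent for source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 20, no. 2, 1974.

[2] A. Ingber and Y. Kochman, "The dispersion of lossy source coding," *Data Compression Conference*, 2011.

[3] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[4] M. Li, J. Klejsa, and W. B. Kleijn, "On distribution preserving quantization," arXiv:1108.3728.

[5] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," *ICML*, 2019.

[6] N. Saldi, T. Linder, and S. Yüksel, "Output constrained lossy source coding with limited common randomness," *IEEE Trans. Inf. Theory*, vol. 61, no. 9, 2015.

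[7] A. B. Wagner, "The rate-distortion-perception tradeoff: The role of common randomness," arXiv:2202.04147.

[8] Y. Hamdi and D. Gündüz, "Lossy compression, realism, and coordination," arXiv:2608.12222.

[9] J. Chen and A. Khisti, "An overview of rate-distortion-perception theory," arXiv:2609.15580.

[10] Y. Hamdi, A. B. Wagner, and D. Gündüz, "The rate-distortion-perception trade-off: The role of private randomness," arXiv:2404.01111.

[11] Y. Hamdi, A. B. Wagner, and D. Gündüz, "The rate-distortion-perception trade-off with algorithmic realism," arXiv:2511.15255.

[12] Z. Yan, F. Wen, R. Ying, C. Ma, and P. Liu, "On perceptual lossy compression: The cost of perceptual reconstruction and an optimal training framework," *ICML*, 2021.

[13] L. Theis and E. Agustsson, "On the advantages of stochastic encoders," *ICLR Neural Compression Workshop*, 2021.

[14] L. Yu, "Asymptotics for Strassen's optimal transport problem," arXiv:1912.02051.

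[15] G. D. Makarov, "Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed," *Theory Probab. Appl.*, vol. 26, no. 4, 1982.

[16] L. Rüschendorf, "Random variables with maximum sums," *Adv. Appl. Probab.*, vol. 14, no. 3, 1982.

[17] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Programming*, vol. 46, 1990.

[18] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, vol. 43, no. 3, 1972.

[19] A. J. Walker, "An efficient method for generating discrete random variables with general distributions," *ACM Trans. Math. Software*, vol. 3, no. 3, 1977.

[20] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

## Appendix A: Proof of Proposition 4

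Fix $j$, and consider the polytope of couplings of $p^n$ with $P_{M|J=j}$. Replace $P_{X^n,M|J=j}$ by a vertex that minimizes the expectation of
$$
c(x^n,m)=P\big(d(x^n,G(m,j,L))>\Delta\big).
$$
Doing this for every $j$ preserves the law of $(M,J)$, and hence that of $Y^n$. It does not increase the excess-distortion probability.

The support of a vertex is a forest in the bipartite graph on $\mathcal X^n\cup[K]$, since mass could be shifted in either direction around a cycle. It therefore has at most $|\mathcal X|^n+K-1$ edges. If $k(x^n)\ge1$ denotes the degree of $x^n$, then $\sum_{x^n}(k(x^n)-1)\le K-1$. Call $x^n$ *split* if $k(x^n)\ge2$. There are fewer than $K$ split strings, and their degrees sum to less than $2K$.

The new encoder maps each unsplit string to its only message. It gives each split string a new message of its own. On receiving a new message, the decoder knows $x^n$ and $j$. It draws $m$ from $P_{M|x^n,j}$ rounded to multiples of $1/S$, using an extra seed uniform on $[S]$, and then applies $G$.

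The rounding costs at most $k(x^n)/S$ in TVD. Given $J=j$, the law of $(X^n,Y^n)$ thus moves by at most
$$
\sum_{x^n\text{ split}}p^n(x^n)\min\{1,k(x^n)/S\}.
$$
Strings whose type has $D(Q)>E$ contribute at most $N_n2^{-nE}$. Every other string has probability at most $2^{-n(H^-(E)+E)}$. This gives (3). ∎

## Appendix B: Proof of Theorem 7

### A. Achievability

Let $N=\lfloor n\Delta\rfloor$ and $w_k=\binom nk\theta^k(1-\theta)^{n-k}$. We first show that, for large $n$,
$$
w_k\ge w_{N-k}\qquad(0\le k\le N/2). \tag{9}
$$
Put $\psi(k)=\log(w_k/w_{N-k})$ for $0\le k\le N$. Then
$$
\psi(k+1)-\psi(k)=\log\Big(1+\frac{(n+1)(n-N)}{(k+1)(N-k)}\Big)-2\ell,
$$
which is decreasing for $k\le(N-1)/2$. The linear interpolation of $\psi$ is therefore concave on $[0,N/2]$. It vanishes at $N/2$ because $\psi(N-k)=-\psi(k)$. Also $\psi(0)=n(\Delta\ell-h(\Delta))+o(n)>0$. This proves (9).

Couple two Hamming weights $(W,W')$ as follows. For each $k<N/2$, put mass $w_{N-k}$ on each of $(k,N-k)$ and $(N-k,k)$. Put the remaining mass on the diagonal. By (9), this defines a type coupling.

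If $W'\le N$, then $W+W'\le N$, so the distortion is at most $\Delta$. The Chernoff bound gives $P(W'>N)\le2^{-nE}$.

For the first claim, apply Lemma 11 to the types of weight at most $N$, with $\lceil nh(\Delta)\rceil$ seed bits. For the second, apply it to all types, with $n$ seed bits. In both cases $K=O(n^2)$.

### B. Converse

Fix $b\in(\theta,\Delta)$, and let $T$ be the set of strings of weight $\lfloor nb\rfloor$. Then $e=o(p^n(T))$. By Lemma 12, the event $Y^n\in T\setminus\mathcal B$ has probability at least $p^n(T)/2$ for large $n$. From now on, condition on this event.

Each output now has probability at most $4/|T|$, so $H(Y^n)\ge nh(b)-o(n)$. Conditioning on an event of $Y^n$ preserves the Markov chain $X^n-(M,J)-Y^n$. Hence $I(X^n;Y^n)\le\log(KK_c)\le nR+o(n)$.

Let $(X',Y')$ be a uniformly chosen coordinate of $(X^n,Y^n)$, and put $a_n=P(X'=1)$. We have $P(Y'=1)\to b$ and $nH(Y'|X')\ge H(Y^n|X^n)$. Moreover, the conditional excess-distortion probability vanishes. It follows that
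$$
I(X';Y')\le R+o(1),\qquad P(X'\ne Y')\le\Delta+o(1).
$$
Independent bits with these marginals disagree with probability $b+a_n(1-2b)+o(1)$. By Pinsker's inequality,
$$
a_n(1-2b)\le\Delta-b+\sqrt{R/2}+o(1). \tag{10}
$$

Taking logarithms in (8) and averaging gives $(b-a_n)\ell\le R_d+o(1)$. Combining this with (10), and letting $n\to\infty$ and then $b\to\Delta$, proves (5).

For part 3, the source is generic. Lemma 13 below then gives $a_n\to b$. Letting $b\to\Delta$ in (10) yields $\Delta(1-2\Delta)\le\sqrt{R/2}$. ∎

## Appendix C: Converse of Theorem 9

### A. Deterministic encoders preserve the type

**Lemma 13.** If $p$ is generic and a code with a deterministic encoder has perfect realism, then $X^n$ and $Y^n$ have the same type almost surely.

*Proof.* No nonzero homogeneous polynomial with rational coefficients vanishes at $p$. Indeed, its restriction to the hyperplane $\sum_x z_x=1$ is a nonzero rational polynomial in any $|\mathcal X|-1$ of the variables.

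Each $P(y^n|x^n)$ is a multiple of $1/(K_cK_d)$. For fixed $y^n$, perfect realism says that the homogeneous rational polynomial
$$
\sum_{x^n}P(y^n|x^n)\prod_t z_{x_t}-\prod_t z_{y_t}
$$
vanishes at $z=p$. It is therefore zero. For each type $Q$ other than that of $y^n$, the corresponding coefficient is $\sum_{x^n\in T_Q}P(y^n|x^n)$, so all these terms vanish. ∎

### B. The optimal coupling

On couplings of $p$ with itself, mutual information equals the strictly convex function $D(\cdot\|p\times p)$. The minimizer $\pi$ is thus unique, and it is symmetric because $d$ is.

Some mixture of the diagonal coupling with $p\times p$ is feasible and has full support. From a coupling with a zero entry, the derivative of the objective toward this mixture is $-\infty$. Hence $\pi$ has full support. Also $\mathbb E_\pi[d]=\Delta$, since otherwise $\pi$ would equal the infeasible coupling $p\times p$.

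The Lagrange conditions, averaged with their transpose, give $\lambda\ge0$ and a function $\jmath$ such that
$$
\log\frac{\pi(x,y)}{p(x)p(y)}=\frac{\jmath(x)+\jmath(y)}2-\lambda\big(d(x,y)-\Delta\big). \tag{11}
$$
Averaging under $\pi$ gives $\mathbb E_p[\jmath]=R(\Delta)$. Setting $y=x$ gives $\operatorname{Var}_p[\jmath]=V$.

Write $\jmath(x^n)=\sum_t\jmath(x_t)$, $A=\jmath(X^n)$ and $B=\jmath(Y^n)$. By the central limit theorem, $(A-nR(\Delta))/\sqrt{nV}$ is asymptotically standard normal.

### C. Lower bounds

Since $\pi_Y=p$, (11) implies that for every $y^n$,
$$
\sum_{x^n}p^n(x^n)\,2^{(\jmath(x^n)+\jmath(y^n))/2-n\lambda(d(x^n,y^n)-\Delta)}=1.
$$
The strings $x^n$ with $d(x^n,y^n)\le\Delta$ and $\jmath(x^n)+\jmath(y^n)\ge2t$ therefore have total probability at most $2^{-t}$.

Given $(J,L)$, the source still has law $p^n$, and there are at most $K$ possible outputs. A union bound with $t=\log(nK)$ gives
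$$
1-\varepsilon-\frac1n\le P(A+B<2t). \tag{12}
$$

For any code, the right side is at most
$$
P(A<t)+P(B<t)\le2P(A<t)+\|P_{Y^n}-p^n\|_{TV}.
$$
If the TVD vanishes, the central limit theorem gives the lower bound in (6). This covers parts 1 and 3. In part 2, Lemma 13 gives $A=B$, and (12) yields the lower bound in (7). ∎

## Appendix D: Achievability of Theorem 9

### A. Realizing a type coupling with perfect realism

We use the alias method [19] in the following form.

**Lemma 14.** Let $r$ be a nonnegative vector with at most $s$ entries and sum $sc$. Then $r$ is a sum of $s$ nonnegative vectors, each with sum $c$ and at most two nonzero entries. They can be taken integral if $r$ and $c$ are.

*Proof.* Pad $r$ with zeros to length $s$. The case $s=1$ is trivial. Otherwise, the smallest entry is at most $c$, and some other entry is at least $c$. Form one vector from all of the former and enough of the latter to reach $c$. Subtract it, delete the exhausted entry, and induct. ∎

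**Proposition 15.** Let $K_c=\lfloor2^{nR_c}\rfloor$ with $R_c>\log|\mathcal X|$. For all large $n$, every type coupling $\kappa$ and every $t\ge0$, there is an $(n,K,K_c,1)$ code with perfect realism such that $\log K\le t+O(\log^2n)$ and
$$
P\big(d(X^n,Y^n)>\Delta\big)\le\kappa\big(n\mathbb E_Q[\jmath]+n\mathbb E_{Q'}[\jmath]>2t\big)+o(1).
$$
The error terms are uniform in $\kappa$ and $t$. If $\kappa$ is diagonal, the encoder can be taken deterministic.

*Proof.* Call $(Q,Q')$ *good* if both types are within $(\log n)/\sqrt n$ of $p$ in TVD and $n\mathbb E_Q[\jmath]+n\mathbb E_{Q'}[\jmath]\le2t$. The first condition fails with probability $o(1)$.

*Step 1: covering.* Fix a good pair. The matrix $p\times p-\operatorname{diag}(p)$ has zero marginals and positive distortion. We can therefore adjust the marginals of $\pi$ first, and then its distortion without disturbing them. This gives a matrix within $O((\log n)/\sqrt n)$ of $\pi$, with marginals $Q,Q'$ and distortion $\Delta-\frac1n\sum_{x,y}d(x,y)$. It is positive for large $n$.

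By integrality of network flows, its entries can be rounded up or down to multiples of $1/n$ without changing the marginals. The resulting joint type $\pi'$ satisfies
$$
\Delta-O(1/n)\le\mathbb E_{\pi'}[d]\le\Delta,\qquad D(\pi'\|\pi)=O((\log^2n)/n).
$$
By (11),
$$
I_{\pi'}(X;Y)\le D(\pi'\|p\times p)=D(\pi'\|\pi)+\frac{\mathbb E_Q[\jmath]+\mathbb E_{Q'}[\jmath]}2+\lambda\big(\Delta-\mathbb E_{\pi'}[d]\big)\le\frac{t+O(\log^2n)}n.
$$

A uniform element of $T_{Q'}$ has joint type $\pi'$ with a given $x^n\in T_Q$ with probability at least $q=(n+1)^{-|\mathcal X|^2}2^{-nI_{\pi'}(X;Y)}$ [20]. By a union bound, some list of $\lceil n|\mathcal X|/q\rceil$ elements serves every $x^n\in T_Q$.

We obtain a map $\phi_{Q,Q'}:T_Q\to T_{Q'}$ with distortion at most $\Delta$ and image size at most $2^{t+O(\log^2n)}$. For pairs that are not good, let $\phi_{Q,Q'}$ be a constant map into $T_{Q'}$.

*Step 2: spreading the outputs.* Put $K''=\lceil K_c/n\rceil$ and $K'=K_c-K''$. For large $n$, $K''\ge|\mathcal X|^n$. Draw independent uniform permutations $\sigma_1,\dots,\sigma_{K'}$ of the $n$ coordinates, and let $\phi^j_{Q,Q'}=\sigma_j^{-1}\circ\phi_{Q,Q'}\circ\sigma_j$. This preserves the distortion bound and the image size.

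For $y^n\in T_{Q'}$, the variables
$$
Z_j=\big|(\phi^j_{Q,Q'})^{-1}(y^n)\big|\big/|T_Q|
$$
are independent, lie in $[0,1]$, and have mean $1/|T_{Q'}|$. Since $K_c\ge(1+1/n)K'$, the Chernoff bound shows that
$$
\sum_{j\le K'}Z_j\le\frac{K_c}{|T_{Q'}|} \tag{13}
$$
fails with probability at most $\exp(-K'|\mathcal X|^{-n}/(3n^2))$. This is doubly exponentially small. We can therefore fix permutations for which (13) holds for all $Q$, $Q'$ and $y^n$.

When $J=j\le K'$, the encoder draws $Q'$ from $\kappa$ given the type $Q$ of $X^n$, and selects the output $\phi^j_{Q,Q'}(X^n)$. By (13), for $y^n\in T_{Q'}$,
$$
P(Y^n=y^n,\ J\le K')\le\sum_Q\frac{\kappa(Q,Q')}{|T_{Q'}|}=p^n(y^n).
$$

*Step 3: exact correction.* The deficits $p^n(y^n)-P(Y^n=y^n,J\le K')$ are nonnegative and sum to $K''/K_c$. Apply Lemma 14 with $s=K''$ and $c=1/K_c$. This assigns a distribution on at most two strings to each seed $j>K'$. On that seed, the encoder selects the output from this distribution. Then $P_{Y^n}=p^n$.

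If $\kappa$ is diagonal, Step 2 uses no private randomness, and we correct within each class $T_Q$ instead. By (13), the integers
$$
r(y^n)=K_c-\sum_{j\le K'}\big|(\phi^j_{Q,Q})^{-1}(y^n)\big|,\qquad y^n\in T_Q,
$$
are nonnegative, and they sum to $K''|T_Q|$. Apply the integral form of Lemma 14 with $s=K''$ and $c=|T_Q|$. For each $j>K'$, it prescribes the preimage sizes of a map $T_Q\to T_Q$ with at most two values. Every $y^n$ then has exactly $K_c$ preimages $(x^n,j)$, each of probability $p^n(y^n)/K_c$. Again $P_{Y^n}=p^n$.

In both cases, at most $2^{t+O(\log^2n)}$ outputs are possible for each $j$, and the message is the index of the selected one. Excess distortion requires either a pair that is not good or the event $J>K'$, which has probability $O(1/n)$. ∎

### B. Choice of the coupling

Fix $\varepsilon'\in(0,\varepsilon)$ and $\delta>0$. The codes below ignore the decoder seed.

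*Part 2.* Apply Proposition 15 with the diagonal coupling and $t=nR(\Delta)+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon')$. The excess-distortion probability is at most $\varepsilon'+o(1)$. Letting $\varepsilon'\to\varepsilon$ gives (7).

*Part 1.* Let $U$ be uniform on $(0,1)$. Put $U'=1-\varepsilon'-U$ if $U<1-\varepsilon'$, and $U'=U$ otherwise. Then $U'$ is also uniform. Order the types by $\mathbb E_Q[\jmath]$, and let $Q$ and $Q'$ be the types at quantiles $U$ and $U'$.

The central limit theorem implies convergence of quantiles. On the event $U<1-\varepsilon'$, we therefore have
$$
\frac{n\mathbb E_Q[\jmath]+n\mathbb E_{Q'}[\jmath]-2nR(\Delta)}{\sqrt{nV}}\longrightarrow\Phi^{-1}(U)+\Phi^{-1}(1-\varepsilon'-U).
$$
This limit is at most $2m$, where $m=\Phi^{-1}((1-\varepsilon')/2)<0$. Indeed, since $m<0$, the function $s\mapsto\Phi(m+s)+\Phi(m-s)$ is minimized at $s=0$. Writing $U=\Phi(m+s)$ then gives $1-\varepsilon'-U\le\Phi(m-s)$.

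Proposition 15 with $t=nR(\Delta)+\sqrt{nV}(m+\delta)$ now gives excess-distortion probability at most $\varepsilon'+o(1)$. Letting $\delta\to0$ and $\varepsilon'\to\varepsilon$ gives (6).

*Part 3.* Since $\pi$ has full support, $R(\Delta)<H(p)$. Choose $E>0$ with $R(\Delta)<H^-(E)$, and apply Proposition 4 with $S=1$ to the codes just constructed. The encoder becomes deterministic and $\log K$ grows by one bit. The TVD, and the increase in excess-distortion probability, are each at most $(N_n+1)2^{-nE}$ for large $n$. Letting $\delta\to0$ and $\varepsilon'\to\varepsilon$ sufficiently slowly with $n$ gives (6) again. ∎
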